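# Which Information Coupling Problems Single-Letterize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing a weighted sum $\sum_i\lambda_i I(U;Y_i^n)$ over an auxiliary variable $U$, for a broadcast channel with i.i.d. input. We determine all weights for which the single-letter solution is optimal on every finite channel. Apart from weights of one sign, the only case is the two-receiver inequality of Körner and Marton. In particular, $a_1I(U;Z_1^n)+a_2I(U;Z_2^n)-I(U;Y^n)$ fails to single-letterize on some channel, for every $a_1,a_2>0$. We also determine the weights that pass the local test based on divergence transition matrices. They form a strictly larger set, and they are exactly the weights that single-letterize on all heavily erased channels. Finally, we give a linear combination of five joint entropies for which products of local maximizers are local maximizers, for all finite alphabets and all costs, while the global maximum is not additive for some cost. Thus local tensorization does not imply global tensorization.

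## I. Introduction

Most converse proofs in network information theory reduce an $n$-letter optimization to a single letter by choosing auxiliary variables. When no suitable choice is found, it is hard to know whether the reduction is false. Huang and Zheng [1] proposed a systematic test. Near an operating point, the K-L divergence is quadratic and a channel acts through its divergence transition matrix (DTM). Local optimality of a product solution then becomes a question about Kronecker products.

How much does this test decide? For a fixed channel, the local and exact optimal values can differ [2]. Even there, however, both problems single-letterize. One may therefore hope that a functional which passes the local test on *every* channel also single-letterizes on every channel. Nair has proposed a local-to-global principle of this kind for linear combinations of entropies [3], and proved local tensorization of Marton's inner bound when one component has binary input [4]. The recent counterexample to the optimality of Marton's bound agrees with the principle, since it was found through a failure of local tensorization [5]. For the minimum output entropy of quantum channels, local additivity holds [6] and global additivity fails [7].

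We settle the question for weighted sums of the informations $I(U;Y_i^n)$ at any number of receivers. The classical positive result is due to Körner and Marton [8] (see also [9]): $aI(U;Z^n)-I(U;Y^n)$ single-letterizes for $a\ge1$. Nair and El Gamal [10] showed that the direct three-receiver extension of the corresponding coding theorem is suboptimal. The relevant weights in their example are $(-1,\frac16,2)$, which already fail the local test. Cross, Li and Smith [11] classified a family of entropic formulas according to whether additivity follows from a standard identification of auxiliaries. Such a classification does not exclude other proofs.

Our main result is that no further case exists. The local test accepts $\sum_i a_iI(U;Z_i^n)-I(U;Y^n)$ whenever all $a_i\ge1$, and it is correct on heavily erased channels. On general channels it is wrong as soon as there are two positive terms, however large their weights. The classification concerns validity for all channels. Special classes, such as channels with $Y=X$, can still single-letterize.

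Section II classifies the weights that pass the local test, and Section III treats erased channels. Section IV proves the main theorem. Section V gives the counterexample to the local-to-global principle.

## II. The Local Test

All alphabets are finite and all logarithms are natural. A broadcast channel $W$ has input $X$ and outputs $Y_1,\dots,Y_k$, with channel matrices $W_i$. Fix nonzero real weights $\lambda=(\lambda_1,\dots,\lambda_k)$, and define
$$
\Theta_W(P)=\max_{U\to X\to(Y_1,\dots,Y_k),\ X\sim P}\ \sum_i\lambda_iI(U;Y_i).
$$
The maximum is attained by a finite $U$, by the usual cardinality bound. Write $\Theta_n=\Theta_{W^{\otimes n}}(P^{\otimes n})$. Product auxiliaries give $\Theta_n\ge n\Theta_1$. We say that $\lambda$ *single-letterizes* if equality holds for all $W$, $P$ and $n$.

For strictly positive $P$, the DTMs of [1] are $B_i=[\sqrt{P_{Y_i}}]^{-1}W_i[\sqrt P]$. Brackets denote diagonal matrices, and outputs of probability zero are deleted. The matrix $B_i^TB_i$ fixes $\sqrt P$. Let $G_i$ be its restriction to the orthogonal complement of $\sqrt P$, so that $0\preceq G_i\preceq I$.

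A small weighted perturbation $L$ contributes $\frac12\sum_i\lambda_iL^TG_iL$ to the objective, up to higher order terms. We call $(W,P)$ *stable* if $\sum_i\lambda_iG_i\preceq0$. Every conditional law $P_{X|U=u}$ of an optimal $U$ is stable on its support, since otherwise splitting $u$ would improve the objective. We say that $\lambda$ *passes the local test* if the product of any two stable pairs is stable.

**Theorem 1.** *The weights pass the local test if and only if they all have the same sign, or exactly one is negative and every positive weight is at least its absolute value.*

*Proof.* For a product of two pairs, $G_i$ is replaced by $G_i\oplus G_i'\oplus(G_i\otimes G_i')$. Only the last block needs checking. Negative weights are always stable, and for positive weights stability means that all $G_i$ vanish. In the remaining case, scale the weights to $(-1,a_1,\dots,a_{k-1})$ with $a_i\ge1$, and give the negative receiver index $0$. Stability gives
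$$
G_0\otimes G_0'\succeq\Big(\sum_ia_iG_i\Big)\otimes\Big(\sum_ia_iG_i'\Big)\succeq\sum_ia_i\,G_i\otimes G_i'.
$$

Two examples cover all other weights. In each, $\tau>0$ is small. A receiver either sees a labelled input bit or gets an erasure, and receivers not mentioned always get erasures.

Suppose that $-b$ and $a$ are among the weights, with $0<a<b$. Let $X$ be a uniform bit, seen by these receivers with probabilities $\tau/b$ and $\tau/a$. Then $\Theta_1=0$ and $\sum_i\lambda_iG_i=0$. On two letters take $U=X\oplus X'$. The objective equals $c\ln2$, where $c=\tau^2(1/a-1/b)>0$. The unit perturbation proportional to $(-1)^U$ gives the quadratic form the value $c$.

Suppose instead that $-b_1,-b_2,a$ are among the weights, with $b_1,b_2,a>0$. Let $X=(X_1,X_2)$ consist of two independent uniform bits. The receiver of weight $-b_i$ sees $X_i$ with probability $\tau/b_i$. The receiver of weight $a$ sees $X_1$ with probability $\tau/a$, and sees $X_2$ instead with probability $\tau/a$. Again $\Theta_1=0$ and $\sum_i\lambda_iG_i=0$. The choice $U=X_1\oplus X_2'$ gives the same two conclusions, with $c=\tau^2/a$. ∎

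## III. The Heavily Erased Channel

We first give an exact criterion for additivity. Let $W,W'$ be broadcast channels with independent noises. For a joint input law $r$ with marginals $v,v'$, put
$$
\Delta(r)=\sum_i\lambda_iI(Y_i;Y_i').
$$

**Lemma 1.**

*(a) If $\Delta(r)\le\Theta_W(v)+\Theta_{W'}(v')$ for every $r$, then $\Theta_{W\otimes W'}(P\otimes P')=\Theta_W(P)+\Theta_{W'}(P')$ for all $P,P'$.*

*(b) If $\Delta(r)>\Theta_W(v)+\Theta_{W'}(v')$ for some $r$, then $\Theta_{W\otimes W'}(v\otimes v')>\Theta_W(v)+\Theta_{W'}(v')$.*

*Proof.* (a) For independent inputs,
$$
I(U;Y_iY_i')=I(U;Y_i)+I(U;Y_i')+I(Y_i;Y_i'|U).
$$
Apply the hypothesis to each $P_{XX'|U=u}$. By the chain rule,
$$
\sum_i\lambda_iI(U;Y_i)+\mathbb E\,\Theta_W(P_{X|U})\le\Theta_W(P),
$$
and likewise for the second letter. Adding proves (a).

(b) Put $p=v\otimes v'$ and restrict to its support. For a nonnegative input measure $\mu$ of mass $|\mu|$, let
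$$
\Phi(\mu)=|\mu|\sum_i\lambda_iD\big((W_i\otimes W_i')\mu/|\mu|\ \big\|\ (W_i\otimes W_i')p\big).
$$
Take independent optimal pairs $(U,X)$ and $(U',X')$, and let $\mu_{uu'}(x,x')=P(u,x)P(u',x')$. Their objective is $\sum_{u,u'}\Phi(\mu_{uu'})$.

Replace each $\mu_{uu'}$ by $\mu_{uu'}\cdot(1-\tau r/p)$, and add a new auxiliary value carrying the measure $\tau r$. For small $\tau>0$, this preserves the input law and the support of each $\mu_{uu'}$. On that support, the gradient of $\Phi$ at $\mu_{uu'}$ is $\gamma_u(x)+\gamma'_{u'}(x')$, where
$$
\gamma_u(x)=\sum_i\lambda_i\sum_yW_i(y|x)\ln\frac{P_{Y_i|U}(y|u)}{P_{Y_i}(y)}.
$$
We have $\mathbb E\gamma_U(X)=\Theta_W(v)$ and $\Phi(r)=\Delta(r)$. Since $r$ has marginals $v,v'$, the derivative of the objective at $\tau=0$ is $\Delta(r)-\Theta_W(v)-\Theta_{W'}(v')>0$. ∎

Call a channel *$\epsilon$-erased* if each output is replaced by an erasure symbol with probability at least $1-\epsilon$, independently of the input and of the unerased output.

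**Theorem 2.** *Let $k\ge2$ and $0<\epsilon\le1/(k-1)$. Then $\Theta_n=n\Theta_1$ for all $\epsilon$-erased channels, all $P$ and all $n$ if and only if $\lambda$ passes the local test.*

*Proof.* Necessity follows from the examples in Theorem 1, with $\tau$ small. For weights of one sign, a constant $U$ or $U=X^n$ is optimal.

It remains to consider outputs $Y,Z_1,\dots,Z_{k-1}$ with weights $-1,a_1,\dots,a_{k-1}$, where $a_i\ge1$. Let $W$ be $\epsilon$-erased, let $W'$ be arbitrary, and fix a joint input law $r$. We may regard $Z_i$ as an output $\hat Z_i$ that survives erasure with probability exactly $1/(k-1)$. Let $V$ consist of a uniform index $i$ together with $\hat Z_i$. Then $I(V;\cdot)=\sum_iI(Z_i;\cdot)$ for every output of the second letter.

Use $V$ as an auxiliary for the second letter and $Y'$ as an auxiliary for the first. This gives
$$
\begin{aligned}
\Theta_{W'}(v')&\ge\sum_{i,l}a_lI(Z_i;Z_l')-\sum_iI(Z_i;Y'),\\
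\Theta_W(v)&\ge\sum_ia_iI(Z_i;Y')-I(Y;Y').
\end{aligned}
$$
The sum of the right sides is at least $\Delta(r)$. Apply Lemma 1(a) with $W'=W^{\otimes(n-1)}$ and use induction. ∎

For $k=2$ we may take $\epsilon=1$, which recovers the Körner–Marton case.

## IV. The General Broadcast Channel

We now remove the erasure assumption.

**Theorem 3.** *Nonzero weights $\lambda_1,\dots,\lambda_k$ single-letterize if and only if*

1. *they all have the same sign, or*
2. *$k=2$, $\lambda_1\lambda_2<0$ and $\lambda_1+\lambda_2\ge0$.*

*For all other weights, there is a finite channel with uniform input for which $\Theta_2>2\Theta_1$.*

The preceding proofs cover both positive cases and all weights that fail the local test. Extra receivers can be given constant outputs. It therefore suffices to construct, for arbitrary $a_1,a_2\ge1$, a counterexample for
$$
a_1I(U;Z_1)+a_2I(U;Z_2)-I(U;Y).
$$

The input will index a codeword of a random code. Each $Z_i$ reveals a random coordinate from its own part of the codeword. We design $Y$ so that a single-letter auxiliary can profitably disclose about one coordinate in total. When the same codeword is sent twice, however, *each* $Z_i$ benefits from drawing the same coordinate twice. With two such receivers, the repeated codeword just matches two single-letter gains. Letting $Y$ occasionally observe a coordinate as well then breaks the tie.

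Testing a random channel on perfectly correlated inputs follows the general pattern of quantum counterexamples such as [7]. The estimates below use the standard devices of type counting, decomposition into flat distributions, and separation of light and heavy entries.

### A. A Random Code

Let $a=\max(a_1,a_2)$ and let $q$ be a large integer. Set
$$
\ell=\ln q,\qquad R=q\lceil\ell\rceil^6,\qquad N=q^{\lceil16a\rceil+2},\qquad M=N^2/R,
$$
$$
J_i=\lceil(a_i-\tfrac14)M\rceil,\qquad J=J_1+J_2 .
$$
Let $\Omega=[N]^2\times\mathbb Z_R$, of size $S=R^2M$, and put $K=\ln(qJS+1)$. For large $q$ we have $M\le J\le2aM$ and $\ell\le K=O(\ell)$. Implied constants may depend on $a_1,a_2$ and on fixed tolerances, but not on $q$.

The sets $\{w\}\times\mathbb Z_R$, for $w\in[N]^2$, are called *cells*. A map $A:\Omega\to[q]$ is *balanced* if it takes each value exactly $R/q$ times in every cell. Given balanced maps $A_1,\dots,A_J$ and a law $v$ on $\Omega$, define
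$$
\Gamma(v)=\sum_{j=1}^J\big(\ell-H(A_j(\omega))\big),\qquad\omega\sim v.
$$
This function is convex, and $0\le\Gamma\le J\ell$. Write $u_T$ for the uniform law on a set $T$.

**Lemma 2.** *For large $q$ there are balanced maps such that, for every nonempty $T\subseteq\Omega$, with $m=|T|$ and $n_{jb}=|T\cap A_j^{-1}(b)|$,*
$$
\Gamma(u_T)\le\ln\frac Sm+3+\frac{qJK}m,\tag{1}
$$
$$
\sum_{(j,b):\ n_{jb}>K(1+m/q)}n_{jb}\le Km.\tag{2}
$$

*Proof.* Choose a uniformly random balanced assignment, independently for each $j$ and each cell.

Fix $T$, $j$ and a law $\pi$ on $[q]$. The expectation of $\prod_{\omega\in T}q\pi(A_j(\omega))$ factors over cells. Each factor is an elementary symmetric mean of $R$ nonnegative numbers with average $1$, so it is at most $1$ by Maclaurin's inequality. By Markov's inequality, $A_j$ has type $\pi$ on $T$ with probability at most $e^{-m(\ell-H(\pi))}$.

There are at most $(m+1)^{qJ}\le e^{qJK}$ tuples of types, and at most $(eS/m)^m$ sets of size $m$. Hence (1) fails with probability at most $\sum_{m\ge1}e^{-2m}<1/2$.

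A violation of (2) gives a list of distinct pairs $(j,b)$ and their counts. Each count exceeds $K(1+m/q)$, and their total $\kappa$ exceeds $Km$. Such a list has at most $\kappa/K$ entries, so there are at most $(qJS+1)^{\kappa/K}=e^\kappa$ lists with total $\kappa$.

Prescribed values of one map at $s$ points of one cell have probability at most
$$
\frac{(R/q)^s}{R(R-1)\cdots(R-s+1)}\le(e/q)^s.
$$
A given list therefore has probability at most
$$
\prod\binom m{n_{jb}}(e/q)^{n_{jb}}\le(e^2/K)^\kappa.
$$
So (2) fails with probability at most $\sum_{m\ge1}S^m\sum_{\kappa>Km}(e^3/K)^\kappa$. This tends to zero, because $S\le e^K$ and $K\to\infty$. ∎

Fix such maps. Let $\bar v$ be the vector obtained by averaging $v$ within each cell. The next lemma extends (1) to all laws. Its leading constant $1$ is essential.

**Lemma 3.** *Fix $\epsilon>0$. For large $q$, every law $v$ on $\Omega$ satisfies*
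$$
\Gamma(v)\le(1+\epsilon)\ell+\epsilon RM\|v-\bar v\|_2^2 .
$$

*Proof.* For a real vector $f$ on $\Omega$, define the array
$$
\hat f(j,b)=q\sum_{\omega:A_j(\omega)=b}f(\omega)-\sum_\omega f(\omega).
$$
By balance, this linear map kills every vector that is constant on cells. For an array $\alpha$ write $\langle\alpha\rangle=q^{-1}\sum_{j,b}\alpha(j,b)$. Set
$$
\varphi(t)=(1+t)\ln(1+t)-t,\qquad\psi(t)=|t|\ln(1+|t|).
$$
Then $\Gamma(v)=\langle\varphi(\hat v)\rangle$.

The function $\psi$ is even and convex. It satisfies $\psi(t)\le t^2$, and $\psi(ct)\le c^2\psi(t)$ for $c\ge1$. In particular, $\psi(s+t)\le2\psi(s)+2\psi(t)$. The ratio $\varphi/\psi$ extends to a positive continuous function on the compact interval $[-1,\infty]$. Consequently, for every $\eta>0$ there is $c_\eta$ such that
$$
\varphi(s+t)\le(1+\eta)\varphi(s)+c_\eta\psi(t)\qquad(s\ge-1,\ s+t\ge-1).\tag{3}
$$
Indeed, if $|t|\le\theta|s|$ with $\theta=\theta(\eta)$ small, the first term suffices by uniform continuity of the ratio. Otherwise $|s+t|\le(1+1/\theta)|t|$, and the second term suffices.

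*Step 1: large level sets.* Let $g\ge0$ with $\|g\|_1\le1$. Order its entries as $g_1\ge\dots\ge g_S$, put $g_{S+1}=0$, and let $T_m$ contain the first $m$ points. Then
$$
g=\sum_m(g_m-g_{m+1})\mathbf 1_{T_m},\qquad\sum_mm(g_m-g_{m+1})=\|g\|_1.
$$
Put $m_0=\lceil qJK\rceil$. Write $g=g^\flat+g^\sharp$, where $g^\flat$ collects the terms with $m\ge m_0$. For these terms, (1) gives
$$
\Gamma(u_{T_m})\le\ell':=\ln(R^2/q)+4=(1+o(1))\ell.
$$
Since $\varphi$ is convex and $\varphi(0)=0$,
$$
\widehat{g^\flat}\ge-1,\qquad\langle\varphi(\widehat{g^\flat})\rangle\le\|g\|_1\,\ell'.\tag{4}
$$

*Step 2: small level sets.* Let $|T|=m<m_0$. The array $\widehat{\mathbf 1_T}$ has entries $qn_{jb}-m$. Write it as $\alpha_T+\beta_T$, where $\beta_T$ keeps the entries counted in (2). Then $0\le\beta_T\le qm$ and $\langle\beta_T\rangle\le Km$.

If $m\le q$, the entries kept in $\alpha_T$ have $n_{jb}\le2K$. Hence $\langle\alpha_T^2\rangle\le2KqJm+Jm^2$.

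If $m>q$, these entries have $\widehat{u_T}\in[-1,2K]$, where $t^2\le(4K+2)\varphi(t)$. Hence $\langle\alpha_T^2\rangle\le(4K+2)m^2\Gamma(u_T)$. Moreover, $m\Gamma(u_T)=O(qM\ell^2)$ by (1). In both cases,
$$
\langle\alpha_T^2\rangle=O(qM\ell^3)\,m.
$$

Sum these decompositions with coefficients $g_m-g_{m+1}$ to get $\widehat{g^\sharp}=\alpha+\beta$. Summation by parts and the Cauchy–Schwarz inequality give
$$
\sum_m(g_m-g_{m+1})\sqrt m\le\sum_m\frac{g_m}{\sqrt m}\le\sqrt{1+\ln S}\,\|g\|_2.
$$
By the triangle inequality, $\langle\psi(\alpha)\rangle\le\langle\alpha^2\rangle=O(qM\ell^4)\|g\|_2^2$.

Also $0\le\beta\le q$, and $\langle\beta\rangle\le K\sum_{m<m_0}g_m\le K\sqrt{m_0}\|g\|_2$. Using $x\le1+x^2$,
$$
\langle\psi(\beta)\rangle\le\ln(1+q)K\sqrt{m_0}\,\|g\|_2\le1+O(qM\ell^5)\|g\|_2^2.
$$
Together these give
$$
\langle\psi(\widehat{g^\sharp})\rangle\le2+O(qM\ell^5)\|g\|_2^2.\tag{5}
$$

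*Step 3: removing a baseline.* Fix $0<\delta\le1/2$. Let $v^\circ$ be constant on each cell, equal there to the $\lceil\delta R\rceil$-th smallest entry of $v$. Write $v-v^\circ=g_+-g_-$ for the decomposition into positive and negative parts. Clearly $\|g_+\|_1\le1$.

In each cell, fewer than $\delta R$ entries are below $v^\circ$, and at least $(1-\delta)R$ entries are at least $v^\circ$. Therefore $\|g_-\|_1\le\delta/(1-\delta)\le2\delta$. Also, at least $\delta R$ entries of each cell are at least as far from the cell average as $v^\circ$ is. Therefore
$$
\|v-v^\circ\|_2^2=\|v-\bar v\|_2^2+\|\bar v-v^\circ\|_2^2\le(1+1/\delta)\|v-\bar v\|_2^2.
$$

Since $\widehat{v^\circ}=0$,
$$
\hat v=\widehat{g_+^\flat}+\big(\widehat{g_+^\sharp}-\widehat{g_-^\sharp}-\widehat{g_-^\flat}\big).
$$
Apply (3) to this splitting, and then use (4) and (5). We obtain
$$
\Gamma(v)\le(1+\eta+c_\eta'\delta)\ell'+O(1)+O(qM\ell^5)\|v-\bar v\|_2^2,
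$$
where $c_\eta'$ depends only on $\eta$. Choose $\eta$, and then $\delta$, so that $\eta+c_\eta'\delta<\epsilon$. The lemma follows because $q\ell^5=o(R)$. ∎

### B. The Channel and Its Single-Letter Value

The input is $X=(\sigma,\omega)\in\{0,1\}\times\Omega$, where $\omega=(w,t)$ and $w=(w_0,w_1)$. Partition $[J]$ into sets $\mathcal J_1,\mathcal J_2$ of sizes $J_1,J_2$. Define four observations:

- $Z_i=(j,A_j(\omega))$ for $i=1,2$, with $j$ uniform on $\mathcal J_i$;
- $C=w_\sigma$;
- $F=(h,\,t+h(w))$, with $h$ a uniformly random function from $[N]^2$ to $\mathbb Z_R$.

The indices $j$ and the function $h$ are fresh channel noise. The output $Y$ is a fresh copy of one of these four observations, chosen uniformly and labelled with the choice.

For an input law $\nu$, let $D_Y(\nu)$ be the divergence of the law of $Y$ from its law under the uniform input. Define $D_{Z_i},D_C,D_F$ in the same way. Under the uniform input, each of the four observations is uniform. Moreover,
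$$
D_Y=\tfrac14(D_{Z_1}+D_{Z_2}+D_C+D_F).
$$
Let $v$ be the law of $\omega$ under $\nu$. Averaging over $h$ gives
$$
D_F=\mathbb E\,\varphi\Big(\sum_w\xi_w\Big),\qquad\xi_w=R\,(v-\bar v)(w,t_w),\tag{6}
$$
where the $t_w$ are independent and uniform on $\mathbb Z_R$. The $\xi_w$ are independent and have mean zero.

**Lemma 4.** *Fix $0<\epsilon\le1/24$. For large $q$, every input law satisfies*
$$
\Gamma(v)\le(1+\epsilon)\ell+\tfrac M4(D_C+D_F).
$$

*Proof.* Call a cell *heavy* if its mass exceeds $1/R$, and *light* otherwise. Let $\rho$ be the total mass of the heavy cells. There are at most $\rho R$ of them.

Suppose $\rho>0$, and consider the event that $C$ equals a coordinate of some heavy cell. Its probability is $\rho'\ge\rho$ under $\nu$, and $\pi\le2\rho R/N$ under the uniform input. By data processing,
$$
D_C\ge\rho'\ln\frac{\rho'}{e\pi}\ge\rho\ln\frac N{2eR}\ge16a\rho\ell.
$$
Thus $\frac M4D_C\ge2\rho J\ell$, which also holds when $\rho=0$. This proves the lemma if $\rho\ge1/2$.

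Otherwise, let $v_0$ be $v$ conditioned on the light cells, and put
$$
s^2=\sum_{w\text{ light}}\mathbb E\xi_w^2=R(1-\rho)^2\|v_0-\bar v_0\|_2^2.
$$
Convexity and Lemma 3 give
$$
\Gamma(v)\le\rho J\ell+(1-\rho)\Gamma(v_0)\le\rho J\ell+(1+\epsilon)\ell+2\epsilon Ms^2.
$$
By Jensen's inequality, deleting the heavy cells from the sum in (6) cannot increase the expectation. On light cells $\xi_w\le1$, so the remaining sum has variance $s^2$ and third moment at most $s^2$. Since $\varphi(t)\ge t^2/2-t^3/6$, we get $D_F\ge s^2/3$. Hence $2\epsilon Ms^2\le\frac M4D_F$. ∎

The divergence $D_{Z_i}$ is the average of $\ell-H(A_j(\omega))$ over $\mathcal J_i$, and $(a_i-\frac14)/J_i\le1/M$. Lemma 4 therefore gives, for every input law,
$$
a_1D_{Z_1}+a_2D_{Z_2}-D_Y\le\frac{\Gamma(v)}M-\frac{D_C+D_F}4\le(1+\epsilon)\frac\ell M.\tag{7}
$$
Averaging (7) over the laws $P_{X|U=u}$ shows that, for the uniform input,
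$$
\Theta_1\le(1+\epsilon)\ell/M.\tag{8}
$$

### C. Two Letters

Let $r$ be the law under which $X=(\sigma,\omega)$ is uniform and $X'=(1-\sigma,\omega)$. Both marginals are uniform. We compute the informations between the observations of the two letters.

First, $C$ and $C'$ are independent. Each of $F',Z_1',Z_2'$ is uniform given $(\sigma,w)$, and so is independent of $C$. By symmetry, all pairs involving $C$ or $C'$ contribute zero.

Next, (6) and $\varphi(t)\le t^2$ give $D_F\le R\|v\|_2^2$. Given $F'$, the point $\omega$ is uniform on $N^2$ points. Given $Z_i'$, it is uniform on $S/q\ge N^2$ points. Hence $I(F;F')$, $I(F;Z_i')$ and $I(Z_i;F')$ are all at most $R/N^2=1/M$.

Finally, fix $j'$ and apply (1) to the level sets of $A_{j'}$. For uniform $\omega$ this gives
$$
\sum_jI(A_j(\omega);A_{j'}(\omega))\le\ell+3+q^2JK/S=\ell+O(1).
$$
The term $j=j'$ equals $\ell$, so the other terms sum to $O(1)$. Averaging over the indices gives
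$$
I(Z_i;Z_l')=\mathbf 1\{i=l\}\,\ell/J_i+O(1/M).
$$

Now $I(Y;Y')$ is the average of the sixteen pairwise informations. Therefore
$$
\Delta(r)=\sum_{i=1}^2\Big(a_i-\frac1{16}\Big)\frac\ell{J_i}+O(1/M)
=\frac\ell M\Big(2+\sum_{i=1}^2\frac3{16a_i-4}+o(1)\Big).\tag{9}
$$
Take $\epsilon=1/(24a)$. The last sum is at least $3/(8a)>2\epsilon$. So, for large $q$,
$$
\Delta(r)>2(1+\epsilon)\ell/M\ge2\Theta_1.\tag{10}
$$
Lemma 1(b) gives $\Theta_2>2\Theta_1$. This proves Theorem 3. ∎

## V. The Local-to-Global Problem

Theorems 1 and 3 show that the DTM test is incomplete. One could strengthen the test by requiring that *all* local maximizers tensorize, including degenerate ones and those on the boundary. We use the following formulation of the principle in [3].

Let $\Psi(p)$ be a fixed linear combination of joint entropies of a tuple of variables with law $p$. For finite alphabets and a real-valued cost $\gamma$ on their product, maximize $\Psi(p)-\mathbb E_p\gamma$ over all joint laws. In the product of two such problems, each variable is replaced by a pair and the costs are added.

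We say that $\Psi$ *tensorizes locally* if a product of local maximizers is always a local maximizer. It *tensorizes globally* if a product of global maximizers is always a global maximizer. The principle asserts that the first property implies the second.

**Theorem 4.** *Let*
$$
\Psi=\eta H(X)+H(Y)-8H(Z_1)-8H(Z_2)+\mu H(Y,Z_1,Z_2|X).
$$
*If $0<\eta\le1$ and $\mu\ge34$, then $\Psi$ tensorizes locally. If in addition $\eta$ is sufficiently small and $\mu$ is sufficiently large, then $\Psi$ does not tensorize globally.*

*Proof.* We first show that every local maximizer has full support. Expand $\Psi$ into five entropies. Mixing in mass $\tau$ at a missing point changes the objective by $c\,\tau\ln(1/\tau)+O(\tau)$. Here $c$ is the sum of the coefficients of those entropies whose variables acquire a new value.

If the $X$-coordinate of the point already has positive probability, then $c\ge\mu-16>0$. So no such point is missing, and all values of $Y,Z_1,Z_2$ occur. A point with a new $X$-coordinate then has $c=\eta>0$. Thus no point is missing.

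Now let $p,p'$ be local maximizers of two problems. Let $G_0,G_1,G_2$ be the operators of Section II for $p_X$ and the channels $p_{Y|X},p_{Z_1|X},p_{Z_2|X}$. The second-order condition for changing only $p_X$ is
$$
8(G_1+G_2)\preceq\eta I+G_0.
$$
Tensor this with the condition for $p'$. Using $(I-G_0)\otimes(I-G_0')\succeq0$ and $\eta\le1$, we get
$$
64\sum_{i=1}^2G_i\otimes G_i'\preceq(\eta I+G_0)\otimes(\eta I+G_0')\preceq2(\eta I+G_0\otimes G_0').\tag{11}
$$

Let $r$ be a law near $p\otimes p'$, with marginals $v,v'$. Its objective equals the sum of the objectives of $v$ and $v'$, minus a term $\mathcal I(r)$. This term is obtained from the five-entropy expansion of $\Psi$ by replacing each $H(V)$ with $I(V;V')$. It suffices to show that $\mathcal I(r)\ge0$.

Work in $L^2(p\otimes p')$, and put
$$
f=\frac{r-v\otimes v'}{p\otimes p'},\qquad f_0=\mathbb E[f|X,X'],\qquad f_1=f-f_0.
$$
Let $\Pi_0$ be conditional expectation given $(Y,Y')$, and let $\Pi_i$ be conditional expectation given $(Z_i,Z_i')$. By full support, Taylor expansion as $r\to p\otimes p'$ gives
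$$
2\mathcal I(r)=\eta\|f_0\|^2+\mu\|f_1\|^2+\|\Pi_0f\|^2-8\sum_{i=1}^2\|\Pi_if\|^2+o(\|f\|^2).
$$
The function $f_0$ has mean zero in each argument separately. So (11) applies to it and gives
$$
16\sum_{i=1}^2\|\Pi_if_0\|^2\le\tfrac\eta2\|f_0\|^2+\tfrac12\|\Pi_0f_0\|^2.
$$
We also have
$$
\|\Pi_0f\|^2\ge\tfrac12\|\Pi_0f_0\|^2-\|f_1\|^2,\qquad\|\Pi_if\|^2\le2\|\Pi_if_0\|^2+2\|f_1\|^2.
$$
Combining these bounds,
$$
2\mathcal I(r)\ge\tfrac\eta2\|f_0\|^2+(\mu-33)\|f_1\|^2+o(\|f\|^2).
$$
Since $\|f\|^2=\|f_0\|^2+\|f_1\|^2$, this is nonnegative near $p\otimes p'$. Local tensorization follows.

For the global statement, take the channel of Section IV with $a_1=a_2=8$ and conditionally independent outputs. Let $Q_0,Q_1,Q_2$ be the laws of $Y,Z_1,Z_2$ under the uniform input. They are strictly positive. Put
$$
\gamma_0=8\ln Q_1(z_1)+8\ln Q_2(z_2)-\ln Q_0(y),
$$
$$
\Psi_0=H(Y)-8H(Z_1)-8H(Z_2)-\mathbb E\gamma_0.
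$$
On this channel, $\Psi_0$ is the left side of (7). Its two-letter value at the input law of Section IV-C is $\Delta(r)$. By (7) and (10), this value exceeds twice the single-letter maximum over input laws. By continuity, the strict inequality persists for a nearby strictly positive channel $\widetilde W(y,z_1,z_2|x)$, with $\gamma_0$ unchanged.

Choose the cost $\gamma=\gamma_0-\mu\ln\widetilde W$. For an arbitrary joint law $p$,
$$
\Psi(p)-\mathbb E\gamma=\Psi_0(p)-\mu D(p\|p_X\widetilde W)+\eta H(X).
$$
By compactness, the maximum of the first two terms decreases, as $\mu\to\infty$, to the maximum of $\Psi_0$ on the channel $\widetilde W$. The last term lies between $0$ and $\eta\ln|\mathcal X|$. On two letters, the law $r\widetilde W^{\otimes2}$ has zero divergence penalty. Hence the two-letter maximum exceeds twice the single-letter maximum for all large $\mu$ and small $\eta$. ∎

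## VI. Conclusion

For weighted sums of the informations $I(U;Y_i^n)$, the natural single-letter solution is optimal on all channels only for weights of one sign and in the Körner–Marton case. For other weights, no choice of auxiliaries can prove its optimality in general. The local test also has an exact meaning: it identifies the weights that single-letterize on heavily erased channels. For general linear combinations of entropies, even tensorization of all local maximizers does not imply global tensorization.

Our counterexamples use large alphabets, and we prove only a strictly positive gain at the i.i.d. input. We do not know the smallest alphabet on which the local test gives the wrong answer. We also do not rule out different formulas for $\lim_n\Theta_n/n$.
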